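\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}[Theorem]{Algorithm}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\diag}{diag}

\title[Divergence of the Schwarz method for optimal control]{Divergence of the Schwarz alternating method for optimal control problems governed by elliptic systems}
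\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract:}\hspace*{10pt} Gong, Kwok and Tan proved that convergence of the Schwarz alternating method passes from a scalar self-adjoint elliptic equation to the associated optimal control problem. We determine the self-adjoint, strongly elliptic systems with constant coefficients and no lower order terms to which this result extends. The method converges for all regularization parameters $\alpha$, decompositions and sweeps if and only if an orthogonal change of unknowns splits the system into scalar equations. For any other such system and any sufficiently small $\alpha$, \emph{every} sufficiently fine decomposition has a sweep, possibly visiting subdomains repeatedly, under which the error grows geometrically. The same sweep converges for the state equation. For isotropic linear elasticity and small $\alpha$ we construct three perforated Lipschitz subdomains, depending on $\alpha$, such that alternating between any two of them converges, while cycling through all three diverges with a growth factor bounded away from one uniformly in $\alpha$. The divergence persists under sufficiently fine conforming finite element discretizations.

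{\bf Keywords:}\hspace*{10pt} Schwarz alternating method,\ Optimal control,\ Elliptic systems,\ Linear elasticity,\ Joint spectral radius,\ Homogenization.

\section{Introduction}
This paper concerns the distributed optimal control problem
\begin{equation}\label{OCP}
\min_{u\in L^2(\Omega;\R^m)}\ J(y,u)=\frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\alpha2\|u\|_{L^2(\Omega)}^2
\end{equation}
subject to
\begin{equation}\label{state}
\LL y=f+u\ \ \mbox{in}\ \Omega,\qquad y=0\ \ \mbox{on}\ \partial\Omega .
\end{equation}
Here $\Omega\subset\R^d$ $(d\ge2)$ is a bounded Lipschitz domain, $f,y_d\in L^2(\Omega;\R^m)$, $\alpha>0$, and
\begin{equation}\label{L}
\LL y=-\sum_{j,k=1}^dA^{jk}\partial_j\partial_ky,\qquad A^{jk}=A^{kj}=(A^{jk})^T\in\R^{m\times m},
\end{equation}
where $\sum A^{jk}\xi_j\xi_k$ is positive definite for all $\xi\in\R^d\setminus\{0\}$. We call $\LL$ \emph{decoupled} if the matrices $A^{jk}$ commute, that is, if an orthogonal change of unknowns turns \eqref{state} into $m$ scalar equations. The basic example of an operator which is not decoupled is the Lam\'e operator
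\begin{equation}\label{Lame}
\LL y=-\mu\Delta y-(\lambda+\mu)\nabla\operatorname{div}y,\qquad m=d,\quad\mu>0,\quad\lambda+\mu>0 .
\end{equation}
The optimal control is $u=-\alpha^{-1}p$, where $y,p\in H^1_0(\Omega;\R^m)$ solve
\begin{equation}\label{KKT}
\LL y=f-\alpha^{-1}p,\qquad \LL p=y-y_d\qquad\mbox{in}\ \Omega .
\end{equation}

For the state equation there are two classical approaches to the Schwarz alternating method, both developed by P.~L.~Lions. The first \cite{Lions1} regards each subdomain solve as an orthogonal projection. Together with Halperin's theorem \cite{Halperin}, it gives convergence for every operator \eqref{L}, every decomposition and every periodic order of the solves. The second \cite{Lions2} rests on the maximum principle, which few systems satisfy (see \cite{KM}).

Domain decomposition methods for optimality systems have been studied both without overlap \cite{Benamou} and with overlap \cite{TGY}. The work closest to ours is that of Gong, Kwok and Tan \cite{GKT}. For a scalar operator, they observed that the errors $e_y,e_p$ of the Schwarz alternating method combine into a subsolution $e_y^2+\alpha^{-1}e_p^2$. They concluded that the method converges for \eqref{KKT} whenever it converges for the state equation, with a bound on the rate that does not depend on $\alpha$. Their argument is written for two subdomains but does not depend on that number. Ciaramella, Gong, Kwok and Tan \cite{CGKT1,CGKT2} developed this theory further and pointed out that the local error operators need not be nonexpansive in the energy norm. So the projection argument does not apply directly, and it is natural to ask whether the conclusion of \cite{GKT} nevertheless holds for all self-adjoint elliptic operators. We know of no earlier answer. Divergence of the classical Schwarz method is known for time-harmonic elastic waves \cite{BDG}, but that problem is indefinite, whereas \eqref{KKT} is equivalent to a coercive complex equation. The convergence theory for nonsymmetric problems in \cite{CW} uses a sufficiently fine coarse space.

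We prove that the answer is negative, and that the class of operators covered by the argument of \cite{GKT} cannot be enlarged within \eqref{L}.
\begin{enumerate}
\item If $\LL$ is not decoupled and $\alpha$ is sufficiently small, then every sufficiently fine decomposition has a sweep for which the method diverges (Theorem \ref{main1}). The sweep visits all subdomains and may repeat them. The coupling in $\LL$ may be arbitrarily weak.
\item For the Lam\'e operator with $d=2,3$ and small $\alpha$, three suitably perforated subdomains, each visited once per sweep, are enough. The growth factor is at least $\rho_*>1$, with $\rho_*$ independent of $\alpha$ and $\Omega$ (Theorem \ref{main2}). Two subdomains never give divergence.
\end{enumerate}

The following heuristic explains the mechanism; the proofs do not rely on it. The errors combine into a complex function $z$, to which the method for $\LL+\ii\alpha^{-1/2}$ is applied. As in Garabedian's analysis of relaxation \cite{Garabedian}, many solves on a fine scale act like a flow $G\partial_tz+(\LL+\ii\alpha^{-1/2})z=0$. If $m=1$, then $G$ is a positive number, and the imaginary term only rotates the phase of $z$. For a system $G$ is a real matrix, and the order of the solves can give it non-real eigenvalues. The imaginary term then amplifies part of the error, and for small $\alpha$ this outweighs the diffusion.

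In the general case we do not construct a divergent sweep directly. We find an unstable average of products of solves and return to a single product by the generalized Berger--Wang formula. It is due to Berger and Wang \cite{BW} for matrices and to Shulman and Turovskii \cite{ST} for operators. Below, $\rho(T)$ is the spectral radius of $T$ and $\|T\|_e$ is its distance to the compact operators.

\begin{Theorem}\label{BWF}
{\rm(\cite{ST}, \cite[Theorem 1.3]{Morris})} Let $\mathsf M$ be a finite set of bounded operators on a Hilbert space and let $\mathsf M^n$ be the set of products of $n$ of its elements. Then
\[
\lim_{n\to\infty}\max_{T\in\mathsf M^n}\|T\|^{1/n}=\max\Big\{\lim_{n\to\infty}\max_{T\in\mathsf M^n}\|T\|_e^{1/n},\ \limsup_{n\to\infty}\max_{T\in\mathsf M^n}\rho(T)^{1/n}\Big\}.
\]
\end{Theorem}

Section \ref{sec2} introduces the method and records two cases in which it converges. Section \ref{sec3} treats general systems, and section \ref{sec4} gives the example with three subdomains. Section \ref{sec5} carries both results over to finite elements. An explicit calculation needed in section \ref{sec4} is placed in the appendix.

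We write $(\cdot,\cdot)$ and $\|\cdot\|_0$ for the inner product and norm of $L^2$, and $C$ for a generic constant. Inverses of differential operators on a domain refer to zero Dirichlet data. We use freely that isolated points of the spectrum persist under perturbations which are small in norm, so that $\rho$ is continuous at compact operators \cite[Chapter IV, \S3]{KatoBook}.

\section{The Schwarz alternating method for the optimal control of elliptic systems}\label{sec2}

\subsection{The algorithm}
\begin{Definition}
A decomposition of $\Omega$ is a family of open sets $\Omega_1,\dots,\Omega_N$ with union $\Omega$. A sweep is a finite sequence $(j_1,\dots,j_q)$ in $\{1,\dots,N\}$ which contains every index at least once.
\end{Definition}

\begin{Algorithm}\label{alg}
Start from $y,p\in H^1_0(\Omega;\R^m)$ and repeat the following cycle. For $\omega=\Omega_{j_1},\dots,\Omega_{j_q}$ in turn, add to $y$ and $p$ the unique corrections in $H^1_0(\omega;\R^m)$ after which the equations \eqref{KKT} hold in $\omega$.
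\end{Algorithm}

For $m=1$ and two Lipschitz subdomains this is the method of \cite{GKT}, where each local problem is the optimality system of a control problem on the subdomain.

\subsection{An equivalent iteration for a complex equation}
Put $\beta=\alpha^{-1/2}$, $V=H^1_0(\Omega;\mathbb C^m)$ and
\[
a(v,w)=\sum_{j,k}(A^{jk}\partial_kv,\partial_jw),\qquad a_\beta(v,w)=a(v,w)+\ii\beta(v,w).
\]
By Plancherel's theorem, $\|v\|=a(v,v)^{1/2}$ is equivalent to the $H^1$ norm, and we use it as the norm of $V$. For an open set $\omega\subset\Omega$ let $V_\omega=H^1_0(\omega;\mathbb C^m)\subset V$. Define projections $P_\omega:V\to V_\omega$ and $E_\omega$ by
\[
a_\beta(P_\omega z,w)=a_\beta(z,w)\quad\forall\,w\in V_\omega,\qquad E_\omega=I-P_\omega .
\]
We make the standard substitution $z=e_y-\ii\beta e_p$, so that $\eta=|z|^2$ is the error merit function of \cite{GKT}. The error equations $\LL e_y=-\beta^2e_p$, $\LL e_p=e_y$ become $(\LL+\ii\beta)z=0$. Hence a solve on $\omega$ replaces $z$ by $E_\omega z$, and one cycle applies the \emph{sweep operator}
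\[
E=E_{\Omega_{j_q}}\cdots E_{\Omega_{j_1}} .
\]

Setting $\beta=0$ gives the orthogonal projections $P^0_\omega,E^0_\omega$ of the method for the state equation. The difference $E_\omega z-E^0_\omega z$ lies in $V_\omega$ and satisfies
\[
a(E_\omega z-E^0_\omega z,w)=-\ii\beta(E_\omega z,w)\qquad\forall\,w\in V_\omega .
\]
So $E_\omega-E_\omega^0$ is compact and $\|E\|_e\le1$. For any operator with $\|T\|_e\le1$, the spectrum outside the closed unit disc consists of isolated eigenvalues of finite multiplicity.

We call a sweep \emph{divergent} if $\rho(E)>1$. In that case $E$ has an eigenvalue $\sigma$ with $|\sigma|=\rho(E)$. The real and imaginary parts of an eigenfunction give a real initial guess for which the merit function after $k$ cycles is
\[
\eta^{(k)}=\rho(E)^{2k}\eta^{(0)} .
\]
Pairing with an eigenvector of the adjoint shows, moreover, that $\|E^kz\|$ grows geometrically for every $z$ outside a closed hyperplane.

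\subsection{Two convergent cases}
The next proposition only serves to show that our negative results are sharp. Part (i) is the argument of \cite{GKT}, with $\eta^{1/2}$ in place of $\eta$ to allow unbounded initial errors. Part (ii) is a two-block estimate of a kind familiar for complex symmetric matrices (cf.\ \cite{Drury}).

\begin{Proposition}\label{conv}
Let $\alpha>0$.

{\rm(i)} If $\LL$ is decoupled, then $\|E^kz\|_0\to0$ for every decomposition, every sweep and every $z\in V$.

{\rm(ii)} If $N=2$, then $\rho(E_{\Omega_2}E_{\Omega_1})\le1$, and the inequality is strict if $V_{\Omega_1}+V_{\Omega_2}=V$.
\end{Proposition}
\begin{proof}
(i) We may assume $m=1$. Let $|z|\le\xi$ with $\xi\in V$. By Kato's inequality \cite{Kato}, $\LL|E_\omega z|\le0$ in $\omega$. The function $(|E_\omega z|-E^0_\omega\xi)^+$ is bounded by $|P_\omega z|+|P^0_\omega\xi|$, so it belongs to $V_\omega$. Using it as a test function gives $|E_\omega z|\le E^0_\omega\xi$. By induction $|E^kz|\le(E^0)^k|z|$, where $E^0$ is the sweep operator for $\beta=0$. The right-hand side tends to zero in $V$ by Halperin's theorem, since $\sum_jV_{\Omega_j}$ is dense.

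(ii) Let $z_2$ be an eigenfunction with eigenvalue $\sigma^2$, $|\sigma|\ge1$, and put $z_1=\sigma^{-1}E_{\Omega_1}z_2$. Then $a_\beta(z_1,z_2-\sigma z_1)=0$ and $a_\beta(z_2,z_1-\sigma z_2)=0$. Adding these gives
\[
2\Re a(z_1,z_2)+2\ii\beta\Re(z_1,z_2)=\bar\sigma\big[\|z_1\|^2+\|z_2\|^2+\ii\beta(\|z_1\|_0^2+\|z_2\|_0^2)\big].
\]
A comparison of the moduli forces $z_1=\pm z_2$. Then $a_\beta(z_2,\cdot)$ vanishes on the dense space $V_{\Omega_1}+V_{\Omega_2}$, which is impossible. So there is no eigenvalue of modulus at least one. If $V_{\Omega_1}+V_{\Omega_2}=V$, then also $\|E_{\Omega_2}E_{\Omega_1}\|_e\le\|E^0_{\Omega_2}E^0_{\Omega_1}\|<1$ by \cite{Lions1}.
\end{proof}

\section{Divergence analysis of the algorithm in the continuous case}\label{sec3}
We argue by contraposition. If no product of solves has spectral radius above one, then the same is true in a much larger semigroup, which contains resolvents of elliptic operators with oscillating coefficients. As $\alpha\to0$ these produce a semigroup of $m\times m$ matrices, and its stability forces the $A^{jk}$ to commute. The parameter $\beta$ is fixed in the first two subsections.

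\subsection{Stable semigroups}
Subdomain solves do not depend continuously in norm on the subdomain, so we need a weaker convergence. For bounded operators on $V$ we write $T_n\rightsquigarrow T$ if $T_n\to T$ strongly and
\[
v_n\rightharpoonup0\quad\Longrightarrow\quad T_nv_n\rightharpoonup0\ \ \mbox{and}\ \ \limsup_n\|T_nv_n\|\le\limsup_n\|v_n\| .
\]
This convergence passes to subsequences and to products. Recall that $\|T\|_e\le1$ if and only if $\limsup\|Tv_n\|\le\limsup\|v_n\|$ whenever $v_n\rightharpoonup0$. In particular, $\|T_n\|_e\le1$ and $\|T_n-T\|\to0$ imply $T_n\rightsquigarrow T$. The following lemma is in the spirit of \cite{KL}.

\begin{Lemma}\label{limit}
If $T_n\rightsquigarrow T$, then $\|T\|_e\le1$. If moreover $\rho(T)>\rho_0\ge1$, then $\rho(T_n)>\rho_0$ for all large $n$.
\end{Lemma}
\begin{proof}
Given $v_k\rightharpoonup0$, choose increasing $n_k$ with $\|T_{n_k}v_k-Tv_k\|\to0$. This proves the first claim.

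Let $Tv=\sigma v$ with $v\ne0$ and $|\sigma|>\rho_0$, and suppose that $\rho(T_n)\le\rho_0$ along a subsequence. Take a closed disc about $\sigma$, contained in $\{|\zeta|>\rho_0\}$, with no eigenvalue of $T$ on its boundary. Since $(\sigma-T_n)v\to0$, we have $\|(\sigma-T_n)^{-1}\|\to\infty$. By the maximum modulus principle there are $\zeta_n$ on the boundary circle and unit vectors $v_n$ with $(\zeta_n-T_n)v_n\to0$. We may assume $\zeta_n\to\zeta$ and $v_n\rightharpoonup w$. Then $T_nv_n=T_n(v_n-w)+T_nw\rightharpoonup Tw$, so $Tw=\zeta w$ and $w=0$. But now $|\zeta|=\lim\|T_nv_n\|\le1$, a contradiction.
\end{proof}

A \emph{stable semigroup} is a set of operators on $V$ which contains $I$, is closed under products, and whose elements satisfy $\|T\|_e\le1$ and $\rho(T)\le1$. We call it \emph{saturated} if it is closed under $\rightsquigarrow$ and absolutely convex. The latter means that it contains $\sum c_jT_j$ whenever it contains $T_1,\dots,T_k$ and $c_j\in\mathbb C$, $\sum|c_j|\le1$. A saturated semigroup is closed in norm.

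\begin{Lemma}\label{saturate}
Every stable semigroup is contained in a saturated one.
\end{Lemma}
\begin{proof}
By Zorn's lemma it is contained in a maximal stable semigroup $\mathcal S$. Let $T=\sum c_jT_j$ with $\mathsf M=\{T_1,\dots,T_k\}\subset\mathcal S$ and $\sum|c_j|\le1$. Then $\|T\|_e\le1$ and $\|T^n\|\le\max_{T'\in\mathsf M^n}\|T'\|$, so $\rho(T)\le1$ by Theorem \ref{BWF}. Hence the absolutely convex hull of $\mathcal S$ is a stable semigroup. By Lemma \ref{limit}, so is the set of $\rightsquigarrow$-limits of sequences in $\mathcal S$. Both sets contain $\mathcal S$, and by maximality both equal $\mathcal S$.
\end{proof}

\subsection{Operators generated by the subdomain solves}
By an \emph{additive operator} we mean a finite sum $\PP=\sum_j\theta_jP_{\omega_j}$ with $\theta_j>0$.

\begin{Lemma}\label{additive}
Let $\PP$ be an additive operator.

{\rm(i)} $(I+\PP)^{-1}$ exists and is a norm limit of convex combinations of products of the $E_{\omega_j}$, the empty product included.

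{\rm(ii)} The operators of the forms $(I+\PP)^{-1}$ and $E_\omega$ are uniformly bounded. Every strongly convergent sequence of them converges in the sense of $\rightsquigarrow$.

{\rm(iii)} $(I+n\PP)^{-1}\rightsquigarrow E_\omega$ as $n\to\infty$, where $\omega=\bigcup_j\omega_j$.
\end{Lemma}
\begin{proof}
We use the identity
\begin{equation}\label{addid}
a_\beta(v,\PP v)=\sum_j\theta_j\,a_\beta(P_{\omega_j}v,P_{\omega_j}v).
\end{equation}

(i) The operator $\PP$ is a compact perturbation of a nonnegative self-adjoint operator, so its spectrum off $[0,\infty)$ consists of eigenvalues. If $\PP v=\nu v$ with $v\neq0$, then by \eqref{addid} $\bar\nu$ is a quotient of two numbers in the closed first quadrant. Thus $\Re\nu\ge0$, and $(I+\PP)^{-1}=\int_0^\infty e^{-t}e^{-t\PP}dt$ converges in norm. It remains to expand the last exponential in $e^{-t\PP}=e^{-t\sum\theta_j}\exp(t\sum\theta_jE_{\omega_j})$.

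(ii) For $v=(I+\PP)^{-1}z$, \eqref{addid} gives
\begin{equation}\label{adden}
\|v\|^2+\sum_j\theta_j\|P_{\omega_j}v\|^2=\Re a_\beta(v,z).
\end{equation}
For $v=E_\omega z$ we have $\|v\|^2=\Re a_\beta(v,z)$. In both cases $\|v\|\le\|z\|+C\beta\|z\|_0$. This gives the uniform bound and, by Rellich's theorem, the norm condition in the definition of $\rightsquigarrow$. Since $V_\omega$ is invariant under complex conjugation, all these operators are symmetric for the symmetric bilinear form $a_\beta(v,\bar w)$. So if $T_n\to T$ strongly and $v_n\rightharpoonup0$, then $a_\beta(T_nv_n,\bar w)=a_\beta(v_n,\overline{T_nw})\to0$ for every $w$. Hence $T_nv_n\rightharpoonup0$.

(iii) The operator $(I+n\PP)^{-1}$ fixes the range of $E_\omega$. If $z=\sum w_j$ with $w_j\in V_{\omega_j}$, then $a_\beta(v,z)=\sum a_\beta(P_{\omega_j}v,w_j)$, and \eqref{adden} for $n\PP$ gives $\|(I+n\PP)^{-1}z\|^2=O(1/n)$. Such $z$ are dense in $V_\omega=\ker E_\omega$. Now apply (ii).
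\end{proof}

For a symmetric $Q\in\R^{d\times d}$ put $A_Q=\sum Q_{jk}A^{jk}$. This matrix is positive definite when $Q$ is. Let $\mathcal V$ be the real span of $\{A_Q^{-1}:Q\ \mbox{positive definite}\}$. Choose a basis $A_{Q_1}^{-1},A_{Q_2}^{-1},\dots$ of $\mathcal V$ from this set and let
\[
\mathcal C=\Big\{\sum\nolimits_l\theta_lA_{Q_l}^{-1}:\ \theta_l>0\Big\}.
\]
Then $\mathcal C$ is an open cone in $\mathcal V$, consisting of symmetric positive definite matrices.

\begin{Lemma}\label{resolvent}
Let $\mathcal S$ be a saturated stable semigroup containing $E_\omega$ for all open $\omega\subset\Omega$. Then for every smooth $B:\R^d\to\mathcal C$,
\[
R_B:=(B^{-1}+\LL+\ii\beta)^{-1}B^{-1}\in\mathcal S .
\]
\end{Lemma}
\begin{proof}
Let $g\in C_c^\infty(\Omega;\mathbb C^m)$ and $v=(\LL+\ii\beta)^{-1}g$. Consider one term $\theta(x)A_Q^{-1}$ of $B$, and the ellipsoid $\mathcal E=\{s:s^TQs<1\}$. Let $\psi_\varepsilon(x,\cdot)\in H^1_0(\mathcal E)$ solve $(\LL+\ii\beta\varepsilon^2)\psi_\varepsilon=g(x+\varepsilon\,\cdot)$. For small $\varepsilon$ and all $x$,
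\[
P_{\Omega\cap(x+\varepsilon\mathcal E)}v=\varepsilon^2\psi_\varepsilon\big(x,(\cdot-x)/\varepsilon\big),
\]
because the ellipsoid either lies in $\Omega$ or misses the support of $g$. As $\varepsilon\to0$, $\psi_\varepsilon$ converges in $H^1(\R^d;L^2(\mathcal E))$ to $\frac12(1-s^TQs)A_Q^{-1}g(x)$. Therefore
\[
\varepsilon^{-d-2}\int\theta(x)P_{\Omega\cap(x+\varepsilon\mathcal E)}v\,dx=\int_{\mathcal E}(\theta\psi_\varepsilon)(\cdot-\varepsilon s,s)\,ds\longrightarrow c_Q\,\theta A_Q^{-1}g\quad\mbox{in}\ V,
\]
with $c_Q=\frac12\int_{\mathcal E}(1-s^TQs)\,ds>0$. The integrand on the left is continuous in $x$ with values in $V$. Divide by $c_Q$, add over the terms of $B$, and replace the integrals by Riemann sums. A diagonal choice gives additive operators $\PP_n$ with $\PP_nv\to Bg$ for all $g$ in a countable subset of $C^\infty_c$ which is dense in $V$.

For these $g$, put $z=v+Bg$. Then $R_Bz=v$, and by Lemma \ref{additive}(ii),
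\[
(I+\PP_n)^{-1}z-v=(I+\PP_n)^{-1}(Bg-\PP_nv)\to0 .
\]
The map $g\mapsto z$ is continuous on $V$. It is also onto, as one sees by taking $g=B^{-1}(z-R_Bz)$. So these $z$ are dense and $(I+\PP_n)^{-1}\rightsquigarrow R_B$. Finally, $(I+\PP_n)^{-1}\in\mathcal S$ by Lemma \ref{additive}(i).
\end{proof}

\subsection{The limit of vanishing regularization}
The next lemma is also used in section \ref{sec4}.

\begin{Lemma}\label{penalty}
Let $X,Y\in\mathbb C^{m\times m}$, with $X$ normal, $X+X^*\ge0$ and $Y=Y^*\ge0$. Let $\Pi$ be the orthogonal projection onto $\ker X$. As $\beta\to\infty$, $(\LL+Y+\beta X)^{-1}$ converges in the operator norm of $L^2$ to a compact self-adjoint operator $\KK\ge0$, and $\KK g=0$ if and only if $\Pi g=0$.
\end{Lemma}
\begin{proof}
Define $\KK g\in\Pi V$ by $a(\KK g,w)+(Y\KK g,w)=(g,w)$ for all $w\in\Pi V$. Only the convergence needs proof. Let $\beta_n\to\infty$, $g_n\rightharpoonup g$ in $L^2$, and $v_n=(\LL+Y+\beta_nX)^{-1}g_n$. Testing with $v_n$ shows that $v_n$ is bounded in $V$. Then $\beta_nXv_n$ is bounded in $H^{-1}$, so every weak limit point lies in $\Pi V$. Since $X^*w=0$ for $w\in\Pi V$, every such limit point equals $\KK g$. Thus $\|v_n-\KK g_n\|_0\to0$, which proves convergence in norm.
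\end{proof}

In the rest of this subsection we make the following hypothesis.
\begin{itemize}
\item[(H)] There are $\beta_n\to\infty$ such that, for $\beta=\beta_n$, every finite product of operators $E_\omega$ with $\omega\subset\Omega$ open has spectral radius at most one.
\end{itemize}
Let $\mathcal S_n$ be a saturated stable semigroup containing these products. Let $\mathcal T_n$ consist of the elements of $\mathcal S_n$ which extend to bounded maps $L^2\to V$. They are compact on $L^2$, and their eigenfunctions for nonzero eigenvalues lie in $V$. So their spectral radius on $L^2$ is at most one.

Consider the matrices $F\in\mathbb C^{m\times m}$ for which there exist $T_n\in\mathcal T_n$ with $\|T_ng-Fg\|_0\to0$ for all $g\in L^2$. Let $\Sigma$ be the closure of this set. It is closed under products.

Write $A=A^{11}$, let $L=-A\,d^2/ds^2$ act on $1$-periodic functions of $s$, and let $\langle\cdot\rangle$ denote the mean over a period. For smooth $1$-periodic $B:\R\to\mathcal C$ and $\tau\ge0$, put
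\[
R^\#_B(\tau)=(B^{-1}+L+\ii\tau)^{-1}B^{-1}.
\]
These operators act on matrix functions column by column.

\begin{Lemma}\label{Sigma}
Assume {\rm(H)}.

{\rm(i)} For $\tau>0$ and smooth $1$-periodic $B_1,\dots,B_k:\R\to\mathcal C$, we have
\[
\langle R^\#_{B_k}(\tau)\cdots R^\#_{B_1}(\tau)I\rangle\in\Sigma .
\]

{\rm(ii)} Every Hermitian $F\in\Sigma$ satisfies $\rho(F)\le1$.
\end{Lemma}
\begin{proof}
(i) Let $\Phi_0=I$ and $\Phi_j=R^\#_{B_j}(\tau)\Phi_{j-1}$. Put $\varepsilon=(\tau/\beta_n)^{1/2}$, and evaluate all periodic functions at $s=x_1/\varepsilon+s_0$. By Lemma \ref{resolvent},
\[
R_{\varepsilon^2B_j}=(B_j^{-1}+\varepsilon^2\LL+\ii\tau)^{-1}B_j^{-1}\in\mathcal T_n .
\]
These operators are bounded on $L^2$ uniformly in $n$ and $s_0$, because $B_j^{-1}$ is uniformly positive definite. For $g\in C_c^\infty$,
\[
(B_j^{-1}+\varepsilon^2\LL+\ii\tau)(\Phi_jg)=B_j^{-1}\Phi_{j-1}g+O(\varepsilon).
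\]
Hence $R_{\varepsilon^2B_k}\cdots R_{\varepsilon^2B_1}g=\Phi_kg+O(\varepsilon)$ in $L^2$, uniformly in $s_0$. The average of these products over $s_0=1/n,2/n,\dots,1$ belongs to $\mathcal T_n$ and converges strongly to $\langle\Phi_k\rangle$.

(ii) Fix a constant $B\in\mathcal C$. Let $\Re\zeta=1$ and $w=1-t\zeta$, with $t>0$ so small that $|w|<1$. Since $\rho(R_{tB})\le1$, the series
\[
(1-|w|)\sum_{k\ge0}w^kR_{tB}^{k+1}=\frac{1-|w|}{t}\,(\zeta B^{-1}+\LL+\ii\beta_n)^{-1}B^{-1}
\]
converges in norm, so its sum lies in $\mathcal S_n$. Letting $t\to0$ gives $(\zeta B^{-1}+\LL+\ii\beta_n)^{-1}B^{-1}\in\mathcal T_n$.

Choose $\zeta=1-\ii\beta_n/\gamma$, where $\gamma$ is an eigenvalue of $B^{-1}$. Lemma \ref{penalty} applies with $Y=B^{-1}$ and $X=\ii(I-B^{-1}/\gamma)$; call its limit $\KK_\gamma$. The above operators then converge in norm to $\KK_\gamma B^{-1}=\gamma\KK_\gamma$. Averaging over the eigenvalues $\gamma$, we obtain $\KK_n\in\mathcal T_n$ which converge in norm on $L^2$ to a compact, nonnegative and injective operator $\KK$.

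If $T_n\in\mathcal T_n$ and $T_n\to F$ strongly, then $T_n\KK_n\to F\KK$ in norm. Hence $\rho(F\KK)\le1$, and by continuity this holds for all $F\in\Sigma$. For Hermitian $F\in\Sigma$ we get
\[
\|F^k\KK^{1/2}\|_{L^2\to L^2}^2=\rho(F^{2k}\KK)\le1\qquad\mbox{for all}\ k .
\]
Since $\KK^{1/2}$ has dense range, $\rho(F)\le1$.
\end{proof}

The next lemma is the main step.

\begin{Lemma}\label{algebra}
If {\rm(H)} holds, then $\LL$ is decoupled.
\end{Lemma}
\begin{proof}
Let $\mathcal W=\{Z:e^{tZ}\in\Sigma\ \mbox{for all}\ t>0\}$ be the tangent wedge of $\Sigma$ (cf.\ \cite{HHL}). It is a convex cone by the Lie product formula, and it has the following properties.
\begin{itemize}
\item[(a)] If $F(t)=I+tZ+o(t)\in\Sigma$ as $t\downarrow0$, then $Z\in\mathcal W$, since $F(t/k)^k\to e^{tZ}$.
\item[(b)] If $Z\in\mathcal W$ is skew-Hermitian, then $-Z\in\mathcal W$, since a closed semigroup of unitary matrices is a group.
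\item[(c)] If $Z\in\mathcal W$ is Hermitian, then $Z\le0$, by Lemma \ref{Sigma}(ii).
\end{itemize}
For constant $B\in\mathcal C$, Lemma \ref{Sigma}(i) gives $(I+\ii\tau B)^{-1}\in\Sigma$. So $\ii\mathcal V\subset\mathcal W$ by (a) and (b).

\smallskip
\emph{Step 1: $Y_1AY_2=Y_2AY_1$ for all $Y_1,Y_2\in\mathcal V$.}
Take smooth periodic $B_1,B_2:\R\to\mathcal C$ and let $W_j=(B_j^{-1}+L)^{-1}I$. Then $R^\#_{B_j}(\tau)I=I-\ii\tau W_j+O(\tau^2)$, and $\langle W_j\rangle=\langle W_j^T(B_j^{-1}+L)W_j\rangle$ is symmetric. By the symmetry of $B_2^{-1}+L$,
\[
\langle R^\#_{B_2}(0)W_1\rangle=\langle W_2^TB_2^{-1}W_1\rangle=\langle(I-LW_2)^TW_1\rangle .
\]
It follows that
\[
\langle R^\#_{B_2}(\tau)R^\#_{B_1}(\tau)I\rangle=I-\ii\tau\Xi+O(\tau^2),\qquad\Xi=\langle W_1\rangle+\langle W_2\rangle-\langle(W_2')^TAW_1'\rangle .
\]
Exchanging $B_1$ and $B_2$ transposes $\Xi$. So $-\ii\Xi$ and $-\ii\Xi^T$ lie in $\mathcal W$, and by (b) so does $\ii(\Xi+\Xi^T)$. Adding $-2\ii\Xi$ gives $\ii(\Xi^T-\Xi)\in\mathcal W$. This matrix is Hermitian with zero trace, so it vanishes by (c). Thus $\langle(W_2')^TAW_1'\rangle$ is symmetric.

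Now replace $B_j$ by $\delta B_j$ and let $\delta\to0$. We have
\[
(\delta^{-1}B_j^{-1}+L)(W_j/\delta-B_j)=-LB_j,
\]
and the energy estimate gives $W_j/\delta\to B_j$ in $H^1$. So $\langle B_2'AB_1'\rangle$ is symmetric. The claim follows on taking $B_j=B_0+\epsilon Y_j\cos2\pi s$ with $B_0\in\mathcal C$ and small $\epsilon$.

\smallskip
\emph{Step 2: the structure of $\mathcal V$.}
By Step 1 the symmetric matrices $A^{1/2}YA^{1/2}$, $Y\in\mathcal V$, commute. So there is a real matrix $S$ with $S^TAS=I$ such that every $Y\in\mathcal V$ equals $S\hat YS^T$ with $\hat Y$ diagonal. Hence $S^TA_QS=\diag(a_k(Q))$, where the $a_k$ are linear forms in $Q$ which equal one at $Q=e_1e_1^T$. Distinct forms among them are not proportional, so their reciprocals have different poles and are linearly independent. Therefore
\begin{equation}\label{Vform}
\mathcal V=\{S\diag(b_k)S^T:\ b_k\in\R,\ b_k=b_l\ \mbox{whenever}\ a_k=a_l\}.
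\end{equation}
Put $M=S^TS$. We show in Step 3 that $M_{kl}=0$ whenever $a_k\ne a_l$. Then $M$ commutes with every $\hat Y$, so the elements of $\mathcal V$ commute. The same then holds for the $A_Q$ and for the $A^{jk}$, which proves the lemma.

\smallskip
\emph{Step 3: a second order expansion.}
Let $a_k\ne a_l$. By \eqref{Vform} and the openness of $\mathcal C$, there is a smooth periodic $B=S\hat BS^T:\R\to\mathcal C$, $\hat B=\diag(b_j(s))$, with $b_k$ constant and $b_l$ not constant. The operator $-X_\tau=-B(L+\ii\tau)$ generates a contraction semigroup in $L^2$ with weight $B^{-1}$, and $R^\#_{B/n}(\tau)^n=(I+X_\tau/n)^{-n}\to e^{-X_\tau}$ strongly. Hence
\[
F(\tau):=\langle e^{-X_\tau}I\rangle=I-\ii\tau\int_0^1\langle B^TB^{-1}e^{-tX_\tau}B\rangle\,dt\ \in\ \Sigma .
\]
Since $X_\tau$ is symmetric for the bilinear form $\langle v^TB^{-1}w\rangle$, we have $F(\tau)^T=F(\tau)$. Expanding in the bounded perturbation $\ii\tau B$ gives
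\[
e^{-tX_\tau}I=I-\ii\tau S\Phi S^T-\tau^2S\Psi S^T+O(\tau^3),
\]
where the real matrices $\Phi,\Psi$ vanish at $t=0$ and solve
\[
\partial_t\Phi=\hat B(\partial_s^2\Phi+I),\qquad\partial_t\Psi=\hat B(\partial_s^2\Psi+M\Phi).
\]
Thus $\Phi=\diag(\phi_j)$, and $Y=S\langle\Phi(1)\rangle S^T$ belongs to $\mathcal V$ by \eqref{Vform}. So $\Sigma$ contains
\[
e^{\ii\tau Y}F(\tau)=I-\tau^2S\Gamma S^T+O(\tau^3),\qquad\Gamma=\langle\Psi(1)\rangle-\tfrac12\langle\Phi(1)\rangle M\langle\Phi(1)\rangle .
\]
The matrix $\Gamma$ is real and symmetric, and it is positive semidefinite by (a) and (c).

Since $b_k$ is constant, $\phi_k=b_kt$ and $\partial_t\langle\Psi_{kj}\rangle=b_kM_{kj}\langle\phi_j\rangle$. Hence
\[
\Gamma_{kj}=b_kM_{kj}\Big(\int_0^1\langle\phi_j(t)\rangle\,dt-\frac12\langle\phi_j(1)\rangle\Big).
\]
In particular $\Gamma_{kk}=0$, and semidefiniteness forces $\Gamma_{kl}=0$.

It remains to see that the bracket does not vanish for $j=l$. The operator $T=-b_l\,d^2/ds^2$ is self-adjoint and nonnegative for the weight $b_l^{-1}$, and its kernel consists of the constants. We have $\partial_t\langle\phi_l\rangle=\langle b_l^{-1}\,b_l\,e^{-tT}b_l\rangle$. By the spectral theorem this is strictly decreasing in $t$, because $b_l\notin\ker T$. So $\langle\phi_l\rangle$ is strictly concave and vanishes at $t=0$, and the bracket is positive. We conclude that $M_{kl}=0$.
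\end{proof}

\subsection{The divergence results}
\begin{Theorem}\label{main1}
Let $\LL$ be an operator \eqref{L} and let $\Omega$ be a bounded Lipschitz domain.

{\rm(i)} If $\LL$ is decoupled, then Algorithm \ref{alg} converges in $L^2$ for every $\alpha>0$, every decomposition, every sweep and every initial guess.

{\rm(ii)} If $\LL$ is not decoupled, then there is $\alpha_0>0$ with the following property. For each $\alpha\in(0,\alpha_0)$ there is $H_0>0$ such that every decomposition whose subdomains have diameter at most $H_0$ has a divergent sweep.
\end{Theorem}
\begin{proof}
Part (i) is Proposition \ref{conv}(i). Let $\LL$ not be decoupled. By Lemma \ref{algebra}, (H) fails. So for each sufficiently small $\alpha$ there are open sets $\omega_j\subset\Omega$ with
\begin{equation}\label{word}
\rho(T)>1,\qquad T=E_{\omega_k}\cdots E_{\omega_1}.
\end{equation}
Fix such an $\alpha$.

We first arrange that every subset of $\Omega$ with sufficiently small diameter lies in some $\omega_j$. The two sets $\omega^\pm_n=\{x\in\Omega:\pm\cos(nx_1)<1/2\}$ have this property for each $n$. They consist of layers of width $O(1/n)$, so Poincar\'e's inequality gives $\|P_{\omega_n^\pm}v\|\le Cn^{-1}\|(\LL+\ii\beta)v\|_0$ for a dense set of $v$. By Lemma \ref{additive}(ii), $E_{\omega_n^\pm}\rightsquigarrow I$. By Lemma \ref{limit} we may therefore append both sets to the product, for one large $n$, and keep \eqref{word}.

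Suppose now that there are decompositions $\mathcal D_n$, with largest diameter tending to zero, none of which has a divergent sweep. A concatenation of sweeps is a sweep. So $I$ and the sweep operators of $\mathcal D_n$ form a stable semigroup, which lies in a saturated one, $\mathcal S_n$.

Consider the members $\omega$ of $\mathcal D_n$ which are contained in $\omega_j$. Let $\omega_j^n$ be their union, $\PP_j$ the sum of their operators $P_\omega$, and $F_j$ the product of their operators $E_\omega$ in any order. Then $E_{\omega_j^n}F_j=E_{\omega^n_j}$. For large $n$ every member of $\mathcal D_n$ occurs in some $F_j$. By Lemma \ref{additive}(i),
\[
(I+l\PP_k)^{-1}F_k\cdots(I+l\PP_1)^{-1}F_1
\]
is then a norm limit of convex combinations of sweep operators, so it lies in $\mathcal S_n$. Letting $l\to\infty$ and using Lemma \ref{additive}(iii), we get $T_n=E_{\omega_k^n}\cdots E_{\omega_1^n}\in\mathcal S_n$. Hence $\rho(T_n)\le1$.

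On the other hand, each compact subset of $\omega_j$ lies in $\omega_j^n$ for large $n$. By C\'ea's lemma $E_{\omega^n_j}\to E_{\omega_j}$ strongly, and so $T_n\rightsquigarrow T$. This contradicts Lemma \ref{limit}.
\end{proof}

The obstruction is local, so it also applies to variable coefficients.

\begin{Corollary}
Let $\LL y=-\sum\partial_j(A^{jk}(x)\partial_ky)+A^0(x)y$ have real bounded coefficients and a Hermitian form which is coercive on $V$. Suppose that the $A^{jk}$ are continuous at some $x_0\in\Omega$, and that $\LL_0=-\sum A^{jk}(x_0)\partial_j\partial_k$ can be written as an operator \eqref{L} which is not decoupled. Then the conclusion of Theorem \ref{main1}{\rm(ii)} holds for $\LL$.
\end{Corollary}
\begin{proof}
Take $\beta_*$ and a product \eqref{word} for $\LL_0$ on the unit ball. For large $\beta$, dilate its sets into the ball about $x_0$ of radius $(\beta_*/\beta)^{1/2}$. Functions in $H^1_0$ of this ball form an invariant subspace for the corresponding product of solves for $\LL$. After scaling back to the unit ball, the forms $a_\beta$ converge in norm to the form of $\LL_0+\ii\beta_*$. So the restricted products converge in norm, and \eqref{word} holds for $\LL$ and all large $\beta$. Lemmas \ref{limit}--\ref{additive} and the argument following \eqref{word} do not use constant coefficients.
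\end{proof}

\begin{Remark}
We add three comments on Theorem \ref{main1}.
\begin{enumerate}
\item Part {\rm(ii)} includes the usual decompositions into overlapping squares or cubes. By Halperin's theorem, the divergent sweep converges for the state equation.
\item A maximum principle for the state equation is not sufficient for convergence. Let $d=m=2$ and $\LL=S^T\diag(-\Delta,-\partial_1^2-2\partial_2^2)S$, with $S$ invertible and $SS^T$ not diagonal. If $\LL y=0$, then each component of $Sy$ satisfies the maximum principle. Yet $\LL$ is not decoupled.
\item The proof does not identify the sweep or bound its length. For elasticity, the next section gives a sweep of length three.
\end{enumerate}
\end{Remark}

\section{Three subdomains in the linear elasticity case}\label{sec4}
We first attach an effective matrix $G$ to a periodic decomposition, by the two-scale method of homogenization \cite{BLP}. We then show that the sweep diverges when $G$ is normal and has a non-real eigenvalue. The triangular form below is closely related to the one behind the identity of Xu and Zikatanov \cite{XZ}.

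\subsection{The cell problem}
Let $\Lambda\subset\R^d$ be a lattice whose open fundamental parallelepiped $D$, centered at the origin, has volume one. Put $\mathbb T=\R^d/\Lambda$. Let $U_1,\dots,U_N$ be open sets which cover $\mathbb T$ and whose complements have nonempty interior. We identify them with periodic subsets of $\R^d$. For tuples $\bv=(v_j)$ and $\bw=(w_j)$ of functions on $\mathbb T$, put
\[
t(\bv,\bw)=\sum_{i\le j}a(v_i,w_j),\qquad\|\bv\|^2=\sum_j\|v_j\|^2,
\]
with integrals over $\mathbb T$. Then
\begin{equation}\label{coer}
\Re t(\bv,\bv)=\tfrac12\|\bv\|^2+\tfrac12\big\|\textstyle\sum_jv_j\big\|^2 .
\end{equation}
Call a tuple \emph{admissible} if $v_j\in H^1_0(U_j)$ for all $j$. By Poincar\'e's inequality and the Lax--Milgram lemma, for each $c\in\R^m$ there is a unique admissible tuple $\Theta c=(\Theta_jc)$ with sum $c$ such that
\begin{equation}\label{cell}
t(\Theta c,\bw)=0\qquad\mbox{for all admissible}\ \bw\ \mbox{with sum}\ 0 .
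\end{equation}
We define $G\in\R^{m\times m}$ by
\begin{equation}\label{G}
c'\cdot Gc=t(\Theta c,\bw)\qquad\mbox{for any admissible}\ \bw\ \mbox{with constant sum}\ c'\in\R^m .
\end{equation}
By \eqref{coer}, $G+G^T$ is positive definite.

\subsection{The spectrum of the sweep operator}
Let $1/H$ be an odd integer, so that $D$ is tiled by the translates of $HD$ under $H\Lambda$. In this subsection the domain is $D$ and $V=H^1_0(D;\mathbb C^m)$. Put $D_j=D\cap HU_j$ and $E^H=E_{D_N}\cdots E_{D_1}$.

\begin{Lemma}\label{homog}
Fix $\beta$, and suppose that $(\LL+\ii\beta)z=\nu Gz$ has a nonzero solution $z\in V$. Then $E^H$ has an eigenvalue $1-\nu H^2+o(H^2)$ as $H\to0$.
\end{Lemma}
\begin{proof}
On $\prod_jV_{D_j}$ consider the form $t_\beta(\bv,\bw)=\sum_{i\le j}a_\beta(v_i,w_j)$. Poincar\'e's inequality on each small cell gives
\begin{equation}\label{poinc}
\|v_j\|_0\le CH\|v_j\|\qquad\forall\,v_j\in V_{D_j}.
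\end{equation}
By \eqref{coer}, $t_\beta$ is therefore uniformly coercive for small $H$. For $z\in V$ let $\bv(z)$ be the unique tuple with sum $z$ such that $t_\beta(\bv(z),\bw)=0$ for all $\bw$ with sum zero. Put $b_H(z,w)=t_\beta(\bv(z),\bw)$, where $\bw$ is any tuple with sum $w$. Splitting $z$ and $w$ with a periodic partition of unity gives
\begin{equation}\label{bH}
H^2|b_H(z,w)|\le C(\|z\|_0+H\|z\|)(\|w\|_0+H\|w\|).
\end{equation}

Define $T_H:V\to V$ by $a_\beta(T_Hz,w)=H^2b_H(z,w)$. Let $\xi=H^{-2}T_Hz$ and $\bv=\bv(z)$. Testing with tuples that have one nonzero entry shows that $v_j=P_{D_j}(\xi-v_1-\dots-v_{j-1})$. Hence $E^H\xi=\xi-z$, that is,
\begin{equation}\label{inverse}
(I-E^H)T_H=H^2I .
\end{equation}

Next let $z=\sum_kz_ke_k\in C_c^\infty(D;\mathbb C^m)$. The tuple $\tilde\bv(z)=(\Theta_j(\cdot/H)z)_j$ has sum $z$ and norm $O(H^{-1})$. For any $\bw$, the product rule and \eqref{poinc} give
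\[
t_\beta(\tilde\bv(z),\bw)=\sum_k\sum_{i\le j}a\big(\Theta_i(\cdot/H)e_k,\ \bar z_kw_j\big)+O(\|\bw\|),
\]
with a constant that depends on $z$ but not on $H$. If $\bw$ has sum zero, the double sum vanishes. Indeed, rescaling the functions $\bar z_kw_j$ by $H$ and adding their lattice translates gives a test tuple for \eqref{cell}. Coercivity now yields $\|\bv(z)-\tilde\bv(z)\|=O(1)$. Thus for $z,w\in C_c^\infty$,
\[
H^2b_H(z,w)=H^2t_\beta(\tilde\bv(z),\tilde\bv(w))+O(H)\longrightarrow(Gz,w),
\]
by \eqref{G} and the weak convergence of rapidly oscillating periodic functions to their means.

The unit ball of $V$ is precompact in $L^2$, so by \eqref{bH} this convergence is uniform for $\|z\|,\|w\|\le1$. Hence $T_H\to(\LL+\ii\beta)^{-1}G$ in norm. The limit is compact and has the eigenvalue $1/\nu$. So $T_H$ has eigenvalues tending to $1/\nu$, and \eqref{inverse} completes the proof.
\end{proof}

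\begin{Lemma}\label{unstable}
If $G$ is normal and has a non-real eigenvalue, then there are $\beta$ and $H$ with $\rho(E^H)>1$.
\end{Lemma}
\begin{proof}
The eigenvalues of $G$ lie in the open right half-plane and are symmetric about the real axis. Let $\gamma$ be one with the smallest argument, so that $\Im\gamma<0$. The matrix $X=\ii(I-G/\gamma)$ is normal. The real parts of its eigenvalues are $\Im(\gamma'/\gamma)\ge0$, where $\gamma'$ runs through the eigenvalues of $G$. By Lemma \ref{penalty} with $Y=0$,
\[
(\LL+\beta X)^{-1}G/\gamma\longrightarrow\KK G/\gamma=\KK\ne0\qquad\mbox{in norm as}\ \beta\to\infty .
\]
So the left-hand side has an eigenvalue $1/\kappa_\beta$ with $\kappa_\beta$ bounded. Its eigenfunction satisfies $(\LL+\ii\beta)z=\nu Gz$ with
\[
\nu=\frac{\ii\beta+\kappa_\beta}{\gamma},\qquad\Re\nu=\beta\,\frac{\Im\gamma}{|\gamma|^2}+O(1).
\]
Fix $\beta$ with $\Re\nu<0$ and apply Lemma \ref{homog}.
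\end{proof}

\subsection{The example}
Identify $\R^2$ with $\mathbb C$ and let $\zeta=e^{2\pi\ii/3}$. Let $\Lambda$ be the lattice $\mathbb Z+\zeta\mathbb Z$, dilated so that its cell has area one. For $0<r\ll\ell\ll1$ and $j=1,2,3$, put
\begin{equation}\label{holes}
p_j=\ell\zeta^j,\quad q_j=-2\ell\zeta^j,\qquad U_j=\mathbb T\setminus\{x:|x-p_j|\le r\ \mbox{or}\ |x-q_j|\le r\}.
\end{equation}
For $d=3$ we use the lattice $\Lambda\times\mathbb Z$ and the sets $U_j\times\R/\mathbb Z$. The following lemma is proved in the appendix.

\begin{Lemma}\label{skew}
Let $\LL$ be the Lam\'e operator \eqref{Lame} with $d\in\{2,3\}$. If first $\ell$ and then $r$ are chosen sufficiently small, the matrix $G$ for \eqref{holes} is normal and has a non-real eigenvalue.
\end{Lemma}

\begin{Theorem}\label{main2}
Let $\LL$ be the Lam\'e operator \eqref{Lame} with $d\in\{2,3\}$. There are $\rho_*>1$ and $c_*>0$, depending only on $d,\lambda,\mu$, with the following property. Suppose that $\Omega$ contains a ball of radius $R$ and $0<\alpha\le c_*R^4$. Then there are disjoint compact sets $K_1,K_2,K_3\subset\Omega$ such that the $\Omega_j=\Omega\setminus K_j$ are connected Lipschitz domains and
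\[
\rho(E_{\Omega_3}E_{\Omega_2}E_{\Omega_1})>\rho_*,\qquad\mbox{while}\qquad\rho(E_{\Omega_j}E_{\Omega_i})<1\quad\mbox{for}\ i\ne j .
\]
For the state equation, the method on $\Omega_1,\Omega_2,\Omega_3$ converges geometrically.
\end{Theorem}
\begin{proof}
Lemmas \ref{unstable} and \ref{skew} give $\alpha_*$, $H$ and $\rho_*>1$ such that $\rho(E_{D_3}E_{D_2}E_{D_1})>\rho_*$ for $\alpha=\alpha_*$. A dilation by the factor $(\alpha/\alpha_*)^{1/4}$ gives the same spectrum for the parameter $\alpha$. If $\alpha\le c_*R^4$ with a suitable $c_*$, a translate of the dilated set $\overline D$ lies in $\Omega$. We keep the names $D$ and $D_j$ for these copies. Since $V_D$ is an invariant subspace, the inequality also holds on $H^1_0(\Omega;\mathbb C^m)$.

We have $D_j=D\setminus K_j^0$, where $K_j^0\subset\overline D$ is a finite union of disjoint closed discs $(d=2)$ or finite cylinders $(d=3)$. The three sets $K^0_j$ are disjoint and the $D_j$ are Lipschitz domains. It remains to extend the $D_j$ to a decomposition of $\Omega$.

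Fix three disjoint closed balls $O_1,O_2,O_3$ in the open unit cube. Let $K_j^n$ be the union of $K_j^0$ and the balls $(O_j+k)/n$, over those $k\in\mathbb Z^d$ for which $([0,1]^d+k)/n\subset\Omega\setminus\overline D$. The set $\Omega_j^n=\Omega\setminus K_j^n$ arises from $\Omega$ by removing finitely many disjoint compact convex bodies, so it is a connected Lipschitz domain.

We claim that $P_{\Omega_j^n}z\to P_{D_j}z$ for each $z$. Let $v$ be a weak limit point of this bounded sequence; it is a strong limit in $L^2$. On $\Omega\setminus\overline D$ the indicator functions of $K_j^n$ converge weakly to the positive constant $|O_j|$. Hence $v$ vanishes almost everywhere there, and it also vanishes on $K^0_j$. So $v\in V_{D_j}$, and $V_{D_j}\subset V_{\Omega_j^n}$ gives $v=P_{D_j}z$. The convergence is strong because $\|P_{\Omega^n_j}z\|^2=\Re a_\beta(z,P_{\Omega_j^n}z)\to\|v\|^2$.

By Lemmas \ref{additive}(ii) and \ref{limit}, the first inequality of the theorem holds with $K_j=K_j^n$ and $n$ large. Since the $K_j$ are disjoint, a cut-off function shows that $V_{\Omega_i}+V_{\Omega_j}=V$ for $i\ne j$. The second inequality then follows from Proposition \ref{conv}(ii). The last statement follows from $\|E^0_{\Omega_2}E^0_{\Omega_1}\|<1$.
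\end{proof}

\section{Extension to the discrete case}\label{sec5}
Let the state and the control be discretized in a conforming finite element space, with exact integration, and let $V_h\subset V$ be its complexification. Let $V_{h,j}\subset V_h\cap V_{\Omega_j}$ be the complexified local spaces. We assume that
\begin{equation}\label{dense}
\lim_{h\to0}\ \inf_{v_h\in V_{h,j}}\|v-v_h\|=0\qquad\forall\,v\in V_{\Omega_j},\quad j=1,\dots,N .
\end{equation}
This holds for Lagrange elements on shape regular meshes with $V_{h,j}=V_h\cap V_{\Omega_j}$, by interpolation of functions in $C_c^\infty(\Omega_j)$. The discrete version of Algorithm \ref{alg} takes its corrections in the local spaces. Its sweep operator is $E_h=(I-P_{h,j_q})\cdots(I-P_{h,j_1})$, where $P_{h,j}$ is the Galerkin projection onto $V_{h,j}$ for the form $a_\beta$.

\begin{Theorem}
Fix $\alpha$, a decomposition and a sweep with $\rho(E)>\rho_0\ge1$, and assume \eqref{dense}. Then for all sufficiently small $h$, the operator $E_h$ has an eigenfunction in $V_h$ with an eigenvalue of modulus greater than $\rho_0$.
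\end{Theorem}
\begin{proof}
Regard the $P_{h,j}$ as operators on $V$. By C\'ea's lemma they converge strongly to $P_{\Omega_j}$. The proof of Lemma \ref{additive}(ii) only uses that the local spaces are closed and invariant under conjugation. So $E_h\rightsquigarrow E$ along every sequence $h\to0$. Since $\|E_h\|_e\le1$, Lemma \ref{limit} gives $E_hz=\sigma z$ with $z\ne0$ and $|\sigma|>\rho_0$ for small $h$. Finally $(\sigma-1)z=E_hz-z\in V_h$.
\end{proof}

In particular, the growth factor $\rho_*$ of Theorem \ref{main2} remains a lower bound on all sufficiently fine meshes.

\section{Conclusion}
Among the operators \eqref{L}, convergence of the Schwarz alternating method passes unconditionally from the state equation to the control problem exactly when the system is an orthogonal sum of scalar equations. For elasticity, adding a third exact subdomain solve to a convergent iteration on two subdomains can make it diverge. A convergence theory for coupled systems which is uniform in $\alpha$ must therefore restrict the decomposition or the sweep, or modify the algorithm.

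Our results do not say that common orderings on common decompositions diverge, and they do not concern Krylov acceleration or coarse corrections. We do not know whether divergent sweeps exist for large $\alpha$, how the length of the shortest one depends on the strength of the coupling, or what happens for the Stokes system.

\appendix
\section{The effective matrix for the Lam\'e operator}
We prove Lemma \ref{skew}. Let first $d=2$, and read indices modulo $3$. All functions here take values in $\R^2$; complex numbers only describe points and linear maps of the plane.

\subsection*{Symmetry}
Suppose that $\bv$ and $\bw$ have constant sums. Moving the first entry of both tuples to the last place changes $t(\bv,\bw)$ by
\[
a(v_2+v_3,w_1)-a(v_1,w_2+w_3)=0 .
\]
So $G$ is unchanged by a cyclic relabelling of the sets. The rotation by $2\pi/3$ preserves $\Lambda$ and $\LL$, and maps $U_j$ to $U_{j+1}$. Hence it commutes with $G$, and $G$ is a multiple of a rotation. It is thus normal, and it suffices to show that $G^{-1}$ is not symmetric.

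\subsection*{The Green matrix}
Let $\GG$ be the periodic solution of $\LL\GG=(\delta_0-1)I$ with mean zero. Its Fourier series shows that it is even and takes symmetric values. Near the origin it differs from Kelvin's fundamental solution by a smooth function:
\begin{equation}\label{Kelvin}
\GG(x)=-c_1\log|x|\,I+c_2\mathsf S(x/\bar x)+\mbox{smooth}.
\end{equation}
Here $\mathsf S(w)$ is the real symmetric matrix of the map $v\mapsto w\bar v$, and
\[
c_1=\frac{\lambda+3\mu}{4\pi\mu(\lambda+2\mu)}>0,\qquad c_2=\frac{\lambda+\mu}{8\pi\mu(\lambda+2\mu)}>0 .
\]
Let $\sigma_p$ be the uniform probability measure on the circle $|x-p|=r$. Convolved with $\sigma_p$, the first two terms in \eqref{Kelvin} give the constant $L_rI$ inside that circle, where $L_r=c_1\log(1/r)$. For the logarithm this is classical. For the second term take $p=0$ and $|x|<r=|y|$. Then $(y-x)/(\bar y-\bar x)=y(y-x)/(r^2-\bar xy)$. The right-hand side is holomorphic in $|y|\le r$ and vanishes at $y=0$, so its mean over the circle is zero.

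Put $m_j=\frac12(\sigma_{p_j}+\sigma_{q_j})$ and $n_j=\sigma_{p_j}-\sigma_{q_j}$. For two such measures let
\[
\GG(\sigma,\sigma')=\iint\GG(x-y)\,d\sigma(x)\,d\sigma'(y).
\]
This matrix is symmetric and does not depend on the order of its arguments. For fixed $\ell$ and $r\to0$ we have
\[
\GG(n_j,m_j)=0,\qquad\GG(n_j,n_j)=2L_rI+O(1),\qquad\GG(m_j,m_j)=O(L_r),
\]
and the matrices with two different indices are $O(1)$. We write $X_j^\pm=\GG(n_j,m_{j\pm1})$.

\subsection*{An approximate solution of the cell problem}
Fix $\ell$; the constants below may depend on it. For $g\in\R^2$ let $u_j=-\GG*(m_jg+n_jg_j)\in H^1(\mathbb T)$. We choose $g_j\in\R^2$ so that $\int(u_j-u_{j-1})\,dn_j=0$, that is,
\[
\GG(n_j,n_j)g_j=X_j^-g+\GG(n_j,n_{j-1})g_{j-1},\qquad j=1,2,3 .
\]
For small $r$ this system has a unique solution, and $g_j=X_j^-g/(2L_r)+O(L_r^{-2}|g|)$. Define
\[
v_j'=u_j-u_{j-1}-\int(u_j-u_{j-1})\,dm_j .
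\]
The sum of the $v_j'$ is a constant $B_rg$, where
\begin{equation}\label{Br}
B_r=\sum_j\big[\GG(m_j,m_j)-\GG(m_j,m_{j-1})\big]-\frac1{2L_r}\sum_jX_j^+X_j^-+O(L_r^{-2}).
\end{equation}
For $w\in H^1_0(U_j)$ we have $a(u_j,w)=\int_{\mathbb T}g\cdot w$. So every admissible $\bw$ with constant sum $c'$ satisfies
\begin{equation}\label{approx}
t(\bv',\bw)=\sum_ja(u_j-u_0,w_j)=g\cdot c' .
\end{equation}

The tuple $\bv'$ is not admissible, but it is close to an admissible one. On each of the two closed discs of $\mathbb T\setminus U_j$, the function $v_j'$ has Lipschitz constant $O(|g|)$, because the singular part of the potential of the bounding circle is constant there. It also has mean zero on that circle, so it is $O(r|g|)$ on the disc. Its restriction to the two discs therefore has an extension $\tilde v_j$, with Lipschitz constant $O(|g|)$, supported in the concentric discs of radius $2r$. In particular $\|\tilde v_j\|=O(r|g|)$. The tuple with entries $v_j''=v_j'-\tilde v_j+\tilde v_{j-1}$ is admissible and has sum $B_rg$.

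Let $\bv=\Theta B_rg$. By \eqref{cell} and \eqref{approx}, $t(\bv-\bv',\bv-\bv'')=0$. With \eqref{coer} this gives $\|\bv-\bv'\|=O(r|g|)$. Now take $w_j=\chi_jc'$ in \eqref{G} and \eqref{approx}, where $(\chi_j)$ is a partition of unity independent of $r$. We obtain $GB_r=I+O(r)$, and therefore
\begin{equation}\label{Ginv}
G^{-1}=B_r+O(rL_r).
\end{equation}

\subsection*{The skew-symmetric part}
The first sum in \eqref{Br} is symmetric. The three commutators $[X_j^+,X_j^-]$ are skew-symmetric $2\times2$ matrices which are conjugate under rotations, so they coincide. By \eqref{Br} and \eqref{Ginv},
\begin{equation}\label{skewpart}
G^{-1}-G^{-T}=-\frac{3}{2L_r}[X_3^+,X_3^-]+O(L_r^{-2}).
\end{equation}
As $r\to0$, the measures $\sigma_p$ in $X_3^\pm$ tend to point masses. Let then $\ell\to0$. Since $n_3$ has total mass zero, the contribution of the smooth part of \eqref{Kelvin} tends to zero. The logarithm contributes a multiple of $I$, which does not affect the commutator. The remaining term is $\frac12c_2\mathsf S(d_\pm)$, where $d_-=\bar d_+$ and, with $\vartheta(x)=x/\bar x$,
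\[
d_+=\vartheta(1-\zeta)+\vartheta(1+2\zeta)-\vartheta(-2-\zeta)-\vartheta(-2+2\zeta).
\]
The first and last terms cancel. Since $1+2\zeta=\ii\sqrt3$ and $2+\zeta=\sqrt3e^{\ii\pi/6}$,
\[
d_+=-1-e^{\ii\pi/3}=-\sqrt3\,e^{\ii\pi/6}.
\]
The product $\mathsf S(w)\mathsf S(w')$ is multiplication by $w\overline{w'}$. So $[\mathsf S(d_+),\mathsf S(d_-)]$ is multiplication by $2\ii\Im d_+^2=3\sqrt3\,\ii\ne0$.

We can thus fix $\ell$ so small that the six centers lie in $D$ and $[X_3^+,X_3^-]$ has a nonzero limit as $r\to0$. By \eqref{skewpart}, $G^{-1}$ is then not symmetric for small $r$. This proves the lemma for $d=2$.

For $d=3$, the solution of \eqref{cell} does not depend on $x_3$, by uniqueness. On such functions, $a$ is the sum of the planar Lam\'e form in the first two components and $\mu$ times the Dirichlet form in the third. Hence $G$ is the direct sum of the planar matrix and a positive number, which completes the proof. \qed

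\end{document}
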